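# Split Hamiltonian Monte Carlo with long proposals: nearly sharp worst-case costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preconditioned Split Hamiltonian Monte Carlo for $d$-dimensional potentials $|\theta|^2/2+U_1(\theta)$ with $\|\nabla^2U_1\|\le\delta$. Cost is the number of gradient evaluations per proposal divided by the worst-case spectral gap. For samplers that make long proposals, and for $2/d\le\delta\le\delta_0$ with $\delta_0$ a small absolute constant, we find the optimal cost up to logarithmic factors. It is $\delta d$ for splitting integrators with fixed scalar coefficients. It is $\sqrt{\delta d}$ for arbitrary, possibly randomized, volume-preserving integrators that use only gradients. Both rates are attained by modifications of the rotate-kick-rotate integrator that deliberately give up exactness on the Gaussian. This is unavoidable: Gaussian-exact samplers whose proposals remain long in the tails have infinite cost. We also show that, under an explicit condition on the stepsize, the standard preconditioned splittings have infinite integrated autocorrelation times on logistic regression posteriors.

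## 1 Introduction

This paper is concerned with the limits of Hamiltonian Monte Carlo (HMC) samplers that treat a Gaussian approximation of the target analytically.

In Split HMC [1] the potential is written as $U_0+U_1$, with $U_0$ quadratic. The integrator alternates exact rotations for $U_0$ with kicks for $U_1$. Casas, Sanz-Serna and Shaw [2] showed that this idea should be combined with preconditioning. Their preconditioned kick-rotate-kick (KRK) and rotate-kick-rotate (RKR) samplers need only one or two steps per proposal in their logistic regression experiments. They also searched for better multistage formulas and found only minor gains. A later paper [3] established an optimality property of KRK and RKR in terms of linear stability.

All these integrators are exact when $U_1=0$, and they are compared on quadratic perturbations. Here we ask what can be achieved by any integrator, uniformly over all perturbations with $\|\nabla^2U_1\|\le\delta$. As in [2], efficiency is measured by work times integrated autocorrelation (IAC) time, and proposals are meant to land far from the current state. We take the worst case over targets and observables.

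We obtain the following results.

1. In Section 3 we give an explicit condition under which preconditioned KRK and RKR have infinite IAC times on a logistic regression posterior. It holds for the simulated problem of [2] and, with the same prior, for the three real data sets.
2. In Section 4 we prove lower bounds for samplers with long proposals, in the senses made precise there. Gaussian-exact samplers have infinite cost. Splittings with fixed scalar coefficients cost at least $\delta d/500$. For $\delta d\ge2$, every volume-preserving, gradient-based integrator, even a nonlinear or randomized one, costs at least $c\sqrt{\delta d/\log(\delta d)}$.
3. In Section 5 we show that, for $\delta$ below an absolute constant, the two finite bounds are attained up to logarithms. The first is attained by RKR with a small rescaling of the variables, and the second by also randomizing the times of the kicks.

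The closest lower bounds we know are due to Lee, Shen and Tian [4]. For condition number $\kappa$, they prove relaxation times $\Omega(\kappa d/\log d)$ for the Metropolis-adjusted Langevin algorithm (MALA) and $\Omega(\kappa\sqrt d/(L\sqrt{\log d}))$ for HMC with $L$ leapfrog steps of fixed length. Those bounds concern one integrator and do not apply to Split HMC.

On the positive side, Qin [5] obtains a spectral gap of order at least $(d\log d)^{-1/2}$ for MALA with a random stepsize, at any fixed condition number. That sampler makes short moves and does not use a Gaussian reference, so its cost grows with $d$ even if $U_1=0$. Ours has a gap of order at least $1/\log d$ per transition, and its cost carries the factor $\sqrt\delta$. The HMC bounds in [6, 7, 8] assume more smoothness and concern mixing from well-chosen initial distributions rather than the spectral gap.

Our negative results are caused by regions of small probability, which a run started at the mode may never visit. They do not dispute the finite-run measurements in [2]. We have not optimized constants and we report no experiments.

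Two appendices prove the upper bounds. The first analyses the integrator and the second the Markov chain.

## 2 Preliminaries

### 2.1 Preconditioned splitting

Preconditioning with the Hessian $\mathcal J$ at the mode amounts to an affine change of variables, after which
$$H(\theta,p)=\tfrac12|p|^2+U(\theta),\qquad U(\theta)=\tfrac12|\theta|^2+U_1(\theta).$$
The target is $\mu\propto e^{-U}$, and we put $g=\nabla U_1$. Rotations and kicks are the maps
$$R_t(\theta,p)=(\theta\cos t+p\sin t,\,-\theta\sin t+p\cos t),\qquad K_b(\theta,p)=(\theta,\,p-b\,g(\theta)).$$
One step of KRK is $K_{\epsilon/2}R_\epsilon K_{\epsilon/2}$, and one step of RKR is $R_{\epsilon/2}K_\epsilon R_{\epsilon/2}$.

For $0<\delta\le1/2$, let $\mathcal U_\delta$ be the class of potentials with
$$U_1\in C^2(\mathbb R^d),\qquad g(0)=0,\qquad \|\nabla^2U_1(\theta)\|_{\rm op}\le\delta\ \text{ for all }\theta .$$
The letters $c,C$ denote positive absolute constants, and $\ell=1+\log d$.

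### 2.2 Samplers

At the state $\theta$, an *$m$-gradient sampler* ($m\ge1$) proceeds as follows.

1. It draws $p\sim\mathcal N(0,I)$ and an independent auxiliary variable $\zeta$, whose law does not depend on $\theta$ or $U$.
2. It computes $(\theta',p')=\Psi_\zeta(\theta,p)$ by a measurable procedure. The procedure sees $U$ only through at most $m$ values of $g$, at points that may be chosen adaptively.
3. It moves to $\theta'$ with probability $\min\{1,e^{-\Delta}\}$, where $\Delta=H(\theta',p')-H(\theta,p)$.

We require each $\Psi_\zeta$ to be a volume-preserving bijection, and the chain in $\theta$ to be reversible with respect to $\mu$. The sampler may depend on $d$ and $\delta$. The definition covers Verlet, KRK, RKR, multistage and processed formulas, and random stepsizes. It does not require $\Psi_\zeta$ to approximate the Hamiltonian flow.

We write $a(\theta)=\mathbb E\min\{1,e^{-\Delta}\}$ for the acceptance probability at $\theta$.

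### 2.3 Cost

Let $P$ be the transition operator. For nonconstant $f\in L^2(\mu)$, let $\nu_f$ be the normalized spectral measure of $\bar f=f-\mu(f)$. The IAC time and the spectral gap are
$$\tau_f=\int\frac{1+x}{1-x}\,d\nu_f(x),\qquad {\rm Gap}(U)=\inf_f\frac{\langle\bar f,(I-P)\bar f\rangle}{\langle\bar f,\bar f\rangle},$$
so that $\sup_f\tau_f=2/{\rm Gap}(U)-1$. We define
$$G=\inf_{U\in\mathcal U_\delta}{\rm Gap}(U),\qquad {\rm Cost}=m/G .$$

For any measurable set $\Omega$ we have $\langle1_\Omega,(I-P)1_\Omega\rangle\le\int_\Omega a\,d\mu$. Testing with sets of arbitrarily small measure gives
$${\rm Gap}(U)\le\operatorname*{ess\,inf}_\theta a(\theta).\tag{1}$$
The Cauchy–Schwarz inequality gives
$$\Big(\int_\Omega\bar f\,d\mu\Big)^2\le\frac{1+\tau_f}{2}\,{\rm Var}_\mu(f)\int_\Omega a\,d\mu .\tag{2}$$

## 3 Infinite autocorrelation times for KRK and RKR

We begin with the test problems of [2].

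**Theorem 1.** *Consider a logistic regression posterior with prior $\mathcal N(0,\sigma^2I)$, and let $\omega_{\max}^2$ be the largest eigenvalue of $\mathcal J$. Run preconditioned KRK or RKR with $L$ steps of length $\epsilon$, drawn uniformly from $[\epsilon_0,\bar\epsilon]$, where $\epsilon_0=0.8\bar\epsilon$ and $L\bar\epsilon\le\pi/2$. Assume that*
$$\sigma\,\omega_{\max}\,\epsilon_0^2\cos^2(\epsilon_0/2)\sin(L\epsilon_0)\ge30.\tag{3}$$
*Then the log-likelihood, the squared norm of the parameter vector and at least one of its components have infinite IAC time.*

*Proof.* In this proof, $O(\cdot)$ may depend on the data and on the sampler.

Choose the first axis $e_1$ of the preconditioned variables along a leading eigenvector of $\mathcal J$. Put $\lambda=(\sigma\omega_{\max})^{-2}$, so that $\lambda<1$ by (3). The log-likelihood has bounded gradient, hence $g(\theta)_1=-k\theta_1+O(1)$ with $k=1-\lambda$. It follows that
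$$p_1'=\mathsf C\,\theta_1+\mathsf A\,p_1+O(1),\tag{4}$$
where $(\mathsf C,\mathsf A)$ is the second row of the $L$-step matrix for the scalar problem $g(\theta)=-k\theta$.

Put $\xi=\epsilon/2$. For both integrators, the one-step matrix has determinant 1 and both diagonal entries equal to $\cos\epsilon+k\xi\sin\epsilon$. This number lies in $(\cos\epsilon,1)$, so it equals $\cos\eta$ with $0<\eta<\epsilon$. The lower left entry is
$$-2(\sin\xi-k\xi\cos\xi)\cos\xi\quad\text{(RKR)},\qquad-2(\sin\xi-k\xi\cos\xi)(\cos\xi+k\xi\sin\xi)\quad\text{(KRK)}.$$
Since $\tan\xi-\xi\ge\xi^3/3$, both have modulus at least $\epsilon^3\cos^2\xi/12$.

Taking the $L$th power gives $\mathsf A=\cos(L\eta)$ and multiplies the lower left entry by $\sin(L\eta)/\sin\eta\ge\sin(L\epsilon)/\epsilon$. Therefore
$$|\mathsf C|\ge\tfrac1{12}\,\epsilon^2\cos^2(\epsilon/2)\sin(L\epsilon)\ge\tfrac52\sqrt\lambda .$$
The last step uses (3) and the fact that the middle expression increases on $(0,\pi/(2L)]$.

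Let $\Omega_r$ be the unit ball centred at $re_1$, with $r$ large. On $\Omega_r$ we have $U=\lambda r^2/2+O(r)$, and (4) gives
$$|p|^2+|p'|^2\ge\tfrac12(|p_1|+|p'_1|)^2\ge\tfrac{25}{8}\lambda r^2-O(r).$$
Now use $\min\{1,e^{-\Delta}\}\le e^{-\Delta/2}$ and the fact that $U$ is bounded below. For $\theta\in\Omega_r$,
$$a(\theta)\le O(1)\,e^{U(\theta)/2}\;\mathbb E_\epsilon\!\int e^{-(|p|^2+|p'|^2)/4}\,dp\le e^{-0.51\lambda r^2+O(r)}.$$
Here we applied the previous display to 98% of the exponent in the integral, and kept the rest to integrate in $p$. As $\mu(\Omega_r)\ge e^{-0.5\lambda r^2-O(r)}$, we conclude that
$$\mu(\Omega_r)^2\Big/\int_{\Omega_r}a\,d\mu\longrightarrow\infty .$$
By (2), $\tau_f=\infty$ for every $f\in L^2(\mu)$ that tends uniformly to $+\infty$, or to $-\infty$, on $\Omega_r$.

This holds for the squared norm and for at least one component of the original parameter vector. Since $\lambda<1$, some covariate vector is not orthogonal to the leading eigenvector. For one orientation of $e_1$, its term in the log-likelihood tends to $-\infty$, while all other terms are nonpositive. ∎

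For the simulated data of [2] we have $\sigma=5$, $\omega_{\max}=105$, $L=1$ and $\bar\epsilon=\pi/2$, and the left side of (3) is about 516. With the same prior and $L=2$, $\bar\epsilon=\pi/4$, it is about 39, 41 and 38 for the StatLog, CTG and Chess data.

The mechanism is the familiar one by which an independence sampler with a light-tailed proposal fails [9, 10]. See [11] for the role of rejections in the tails in HMC. These logistic posteriors are far from their Gaussian approximations in the tails. We show next that exactness is harmful even when $U_1$ has a uniformly small Hessian.

## 4 Lower bounds

A superscript $0$ will indicate that the sampler is run with $U_1=0$. The probability that a proposal is short is
$$s(\theta)=\mathbb P\big(\theta'^{\,0}\cdot\theta>\tfrac12|\theta|^2\big),\qquad\bar s=\mathbb E_{\theta\sim\mathcal N(0,I)}\,s(\theta).$$
We say that the sampler makes *long proposals* if $\bar s\le4/\sqrt d$. This restricts only its behaviour on the reference Gaussian. For the preconditioned KRK and RKR samplers of [2], $\bar s$ is exponentially small in $d$.

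A *fixed splitting* is a nonrandom composition of at most $m$ kicks and of linear maps that act on $(\theta,p)$ through scalar $2\times2$ matrices of determinant 1. The coefficients may be arbitrary real numbers. When $U_1=0$, such a map reads
$$\theta'=\mathsf A\theta+\mathsf Bp,\qquad p'=\mathsf C\theta+\mathsf Dp,\qquad\mathsf{AD}-\mathsf{BC}=1.$$

**Theorem 2.** *Let $d\ge1$ and $0<\delta\le1/2$, and consider an $m$-gradient sampler.*

1. *If $\Delta^0\equiv0$ and $s(\theta)\to0$ as $|\theta|\to\infty$, then $G=0$.*
2. *If $\delta d\ge2$, then*
$$G\le12\,\bar s+Cm\sqrt{\frac{\log(\delta d)}{\delta d}} .$$
*In particular, long proposals imply ${\rm Cost}\ge c\sqrt{\delta d/\log(\delta d)}$.*
3. *For a fixed splitting with $\mathsf A\le1/2$, we have $G\le\exp(-\delta d/(500m))$. In particular, ${\rm Cost}\ge\delta d/500$.*

Part 1 covers every sampler built from rotations and at most $m$ kicks, with fixed or random coefficients, whose total rotation angle $T$ satisfies $\cos T<1/2$ almost surely.

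The proof hides a small step in the potential where the integrator is unlikely to look. Hiding bumps between nodes is Bakhvalov's method for quadrature lower bounds [12]. What is particular here is that volume preservation prevents the integrator from dissipating enough energy to pay for the step.

Fix a nonincreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=-1/5$ on $[1,\infty)$ and $|\chi''|\le1$. Such a function exists because $1/5<1/4$.

**Lemma 1.** *For almost every $\theta$ and every integer $N\ge1$,*
$$G\le s(\theta)+\frac mN+\exp\Big(-\frac{\delta|\theta|^2}{80N^2}\Big)\,\mathbb E\big[e^{-\Delta^0}\mid\theta\big].$$

*Proof.* Consider the perturbations
$$U_1(x)=\delta w^2\chi\big((e\cdot x-r)/w\big),\tag{5}$$
with $r,w>0$ rational and $e$ in a countable dense set of unit vectors. They define a countable subfamily of $\mathcal U_\delta$. By (1), almost every $\theta$ satisfies $a(\theta)\ge G$ for all of them simultaneously. Fix such a $\theta\ne0$, and let $\eta>0$.

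Choose rationals $r_0$ and $w$ with
$$0.55|\theta|<r_0<0.6|\theta|,\qquad 0.25|\theta|<Nw<0.3|\theta|.$$
Choose $e$ so close to $\theta/|\theta|$ that $e\cdot\theta>0.9|\theta|$ and $\mathbb P(e\cdot\theta'^{\,0}>r_0)\le s(\theta)+\eta$. This is possible by Fatou's lemma.

The $N$ slabs
$$\{x:\ r_0+iw<e\cdot x<r_0+(i+1)w\},\qquad0\le i<N,$$
are disjoint. Hence one of them contains an evaluation point of the run with $U_1=0$ with probability at most $m/N$. Take (5) with its step in that slab.

The gradient of this $U_1$ vanishes outside the slab. If the unperturbed run misses the slab, the perturbed run with the same $p$ and $\zeta$ therefore produces the same proposal. If in addition $e\cdot\theta'\le r_0$, then
$$\Delta=\Delta^0+U_1(\theta')-U_1(\theta)=\Delta^0+\delta w^2/5\ge\Delta^0+\frac{\delta|\theta|^2}{80N^2}.$$
Bound the acceptance probability by $e^{-\Delta}$ on this event and by 1 on its complement, and let $\eta\to0$. ∎

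*Proof of Theorem 2.* For part 1, let first $|\theta|\to\infty$ and then $N\to\infty$ in Lemma 1.

For part 2, let $\theta\sim\mathcal N(0,I)$. Volume preservation gives $\mathbb E e^{-\Delta^0}=1$. The Paley–Zygmund inequality gives $\mathbb P(|\theta|^2\ge d/2)\ge1/12$. Averaging Lemma 1 over this event yields
$$G\le12\,\bar s+\frac mN+12\exp\Big(-\frac{\delta d}{160N^2}\Big).$$
Take $N=\lfloor\sqrt{\delta d/(80\log(\delta d))}\rfloor$. If $N\ge1$, the last term is at most $12(\delta d)^{-1/2}$ and the claim follows. If $N=0$, the claim follows from $G\le1$.

For part 3, note that when $U_1=0$ the evaluation points are $u_j\theta+v_jp$, with fixed scalars $u_j,v_j$. Divide $[0.6,0.9]$ into $4m$ closed intervals of length $w=0.075/m$. At least $2m$ of them contain no $u_j$. Let $r_1,\dots,r_{2m}$ be the left endpoints of $2m$ such intervals, and put
$$\psi(x)=\delta w^2\sum_i\chi\big((x-r_i)/w\big),\qquad h=\frac{2m\delta w^2}{5}\ge\frac{\delta}{500m}.$$
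Then $|\psi''|\le\delta$, and $\psi'$ vanishes near every $u_j$. Moreover, $\psi=0$ on $(-\infty,0.6]$ and $\psi=-h$ on $[0.9,\infty)$.

Take $U_1(\theta)=r^2\psi(\theta_1/r)$ with $r$ large. If $|\theta-re_1|\le1$ and $|p|\le\sqrt r$, all kicks vanish. Since $\mathsf A\le1/2$, we have, uniformly on this set,
$$\Delta=r^2\big(\tfrac12(\mathsf A^2+\mathsf C^2-1)+h+o(1)\big).$$
If $\mathsf A^2+\mathsf C^2>1-2h$, letting $r\to\infty$ in (1) gives $G=0$.

Otherwise, the determinant condition forces $\mathsf B^2+\mathsf D^2\ge(1-2h)^{-1}$. As in [4], we then test the sampler near the mode of a Gaussian. For $U_1=0$,
$$a(0)\le\mathbb E\,e^{-(\mathsf B^2+\mathsf D^2-1)|p|^2/2}=(\mathsf B^2+\mathsf D^2)^{-d/2}\le e^{-hd}.$$
Since $a$ is continuous, (1) gives $G\le e^{-hd}$. The bound on the cost follows from $e^x\ge x$. ∎

All the potentials used in this proof are smooth and equal $|\theta|^2/2$ near the mode. The preconditioner is therefore exactly the one prescribed in [2].

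The cost bounds do not cover samplers that frequently make short moves. Nor do they cover samplers that use values of $U$ to construct the proposal.

## 5 Rescaling and randomization

The proof of part 3 suggests a remedy. An integrator should lose a little energy when it moves inwards, so as to pay for steps it has not seen. It then gains energy when it leaves the mode, and this limits the relative loss to about $1/d$. Random kick times make such a small loss sufficient with far fewer kicks.

For $\gamma>0$, let
$$S(\theta,p)=(e^{-\gamma}\theta,\,e^{\gamma}p).$$
Put $\epsilon=\pi/(2m)$ and $I_j=[(j-1)\epsilon,j\epsilon]$. Given $t_j\in I_j$ for $j=1,\dots,m$, define
$$\Phi=R_{\pi/2-t_m}K_\epsilon R_{t_m-t_{m-1}}\cdots R_{t_2-t_1}K_\epsilon R_{t_1},\qquad\Psi=S^{-1}\Phi S.$$
When the $t_j$ are the midpoints, $\Phi$ consists of $m$ steps of RKR.

> **Algorithm 1** (Rescaled RKR). Input: $\theta,m,\gamma$.
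>
> 1. Draw $p\sim\mathcal N(0,I)$.
> 2. In the *random version*, draw the $t_j$ independently and uniformly in $I_j$. In the *midpoint version*, set $t_j=(j-\frac12)\epsilon$.
> 3. Compute $(\theta',p')=\Psi(\theta,p)$.
> 4. Move to $\theta'$ with probability $\min\{1,e^{H(\theta,p)-H(\theta',p')}\}$.

To check reversibility, let $\mathcal F$ be the momentum flip and put $t_j^*=\pi/2-t_{m+1-j}$. Then $t^*$ has the same law as $t$, and $\Psi_{t^*}=\mathcal F\Psi_t^{-1}\mathcal F$. Thus $(z,t)\mapsto(\mathcal F\Psi_tz,t^*)$ is an involution that preserves the product of Lebesgue measure and the law of $t$. Algorithm 1 is the Metropolis chain for this involution, so it is an $m$-gradient sampler.

**Theorem 3.** *There are absolute constants $\delta_0,c>0$ and $\Gamma\ge20$ with the following property. Let $d\ge1$, $0<\delta\le\delta_0$ and $\gamma=1/(\Gamma d\ell)$. Take*
$$m\ge\Gamma\sqrt{\delta d\ell}\quad\text{(random version)},\qquad m\ge\Gamma^2\delta d\ell\quad\text{(midpoint version)}.$$
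*Then, for every $U\in\mathcal U_\delta$, Algorithm 1 satisfies*
$$\inf_{\theta\in\mathbb R^d}a(\theta)\ge\frac1{25},\qquad{\rm Gap}(U)\ge\frac c\ell .$$

The proof is given in the appendices.

When $U_1=0$, the proposal is $\theta'=e^{2\gamma}p$. The Gaussian tail bound then gives
$$\bar s\le(1+e^{-4\gamma}/4)^{-d/2}\le1.2^{-d/2}\le4/\sqrt d .$$
Both versions therefore make long proposals, and the midpoint version is a fixed splitting with $\mathsf A=0$. Taking the smallest admissible $m$, Theorems 2 and 3 give the following bounds on the optimal cost for $2/d\le\delta\le\delta_0$.

| Class of samplers | Lower bound | Upper bound |
|---|---|---|
| Exact on the Gaussian, $s(\theta)\to0$ | $\infty$ | $\infty$ |
| Fixed splittings, $\mathsf A\le1/2$ | $\delta d/500$ | $C\,\delta d\,\ell^2$ |
| All with long proposals | $c\sqrt{\delta d/\log(\delta d)}$ | $C\sqrt{\delta d}\;\ell^{3/2}$ |

Theorem 3 does not apply to the posteriors of Section 3, for which $\sup\|\nabla^2U_1\|$ is not small.

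Conjugating an integrator by a fixed map is the classical idea of processing; see [13] for its use in HMC. It is normally used to reduce the error, whereas here it creates an error of a chosen sign. Stratified random evaluation times were introduced into HMC by Bou-Rabee and Marsden [14], who also describe Metropolis-adjustable random integrators. Estimate (7) below is the counterpart of their accuracy bound of order $3/2$.

## Appendix A Energy error of the integrator

Throughout, $U\in\mathcal U_\delta$ and the constants in $O(\cdot)$ are absolute. Let $\varphi_t$ be the exact flow of $H$, and let $F(t)$ be the value of $U_1$ at the position of $\varphi_t(z)$. Then $F''(t)=Q(\varphi_t z)$, where
$$Q(\theta,p)=p^T\nabla g(\theta)\,p-g(\theta)\cdot\nabla U(\theta),\qquad|Q(z)|\le C\delta|z|^2 .$$
We compare the energy error $\Delta_\Phi(z)=H(\Phi z)-H(z)$ with the quadrature error
$$Z(z)=\int_0^{\pi/2}F'(t)\,dt-\epsilon\sum_{j=1}^mF'(t_j).$$

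**Lemma 2.** *For all $t_j\in I_j$, the maps $\Phi-R_{\pi/2}$ and $\varphi_{\pi/2}-R_{\pi/2}$ vanish at $0$ and are $C\delta$-Lipschitz, and*
$$|\Delta_\Phi(z)|\le C\delta\epsilon|z|^2.\tag{6}$$
*In the random version, with $\|\cdot\|_t$ denoting the $L^2$ norm over the kick times,*
$$\|\Phi(z)-\varphi_{\pi/2}(z)\|_t\le C\delta\epsilon^{3/2}|z|,\tag{7}$$
$$\|\Delta_\Phi(z)-Z(z)\|_t\le C\delta\epsilon^2|z|^2,\tag{8}$$
$$\|Z(z)-Z(\tilde z)\|_t\le C\delta\epsilon^{1/2}(|z|+|\tilde z|)\,|z-\tilde z|,\tag{9}$$
$$\|Z(z)\|_t^2\le\epsilon^3\int_0^{\pi/2}Q(\varphi_tz)^2\,dt,\tag{10}$$
$$\mathbb P\big(\Delta_\Phi(z)\le C\delta\epsilon^2|z|^2\big)\ge1/20.\tag{11}$$

*Proof.* **Rotating frame.** Write $R_tx=(q_tx,v_tx)$ and $f(t,x)=R_{-t}(0,-g(q_tx))$. Then $\Phi(z)=R_{\pi/2}z_m$ and $\varphi_t(z)=R_ty(t)$, where
$$z_j=z_{j-1}+\epsilon f(t_j,z_{j-1}),\qquad y'=f(t,y),\qquad z_0=y(0)=z.$$
The map $f(t,\cdot)$ vanishes at $0$ and is $\delta$-Lipschitz. Gronwall's inequality gives the Lipschitz statements and $|z_j|,|y(t)|\le C|z|$. We shall also use
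$$q_sf(t,x)=-\sin(s-t)\,g(q_tx),\qquad v_sf(t,x)=-\cos(s-t)\,g(q_tx).\tag{12}$$

**Trajectory error.** Put $y_j=y(j\epsilon)$. By (12), $q_{t_j}(y(t_j)-y_{j-1})=O(\delta\epsilon^2|z|)$. Hence
$$z_j-y_j=z_{j-1}-y_{j-1}+O\big(\delta\epsilon|z_{j-1}-y_{j-1}|+\delta^2\epsilon^3|z|\big)+\Big[\epsilon f(t_j,y(t_j))-\int_{I_j}f(s,y(s))\,ds\Big].$$
The terms in square brackets are independent, centred and $O(\delta\epsilon^2|z|)$. Summing and applying the discrete Gronwall inequality gives
$$\|z_j-y_j\|_t\le C\delta\epsilon^{3/2}|z|,\qquad j\le m,\tag{13}$$
which contains (7).

**One-step energy error.** Fix $x\in\mathbb R^{2d}$ and $t=(j-1)\epsilon+u\in I_j$. Let $y_x$ solve $y'=f(s,y)$ with $y_x((j-1)\epsilon)=x$. Put
$$x^+=x+\epsilon f(t,x),\qquad g_0=g(q_tx),\qquad h(s,x)=g(q_sx)\cdot v_sx,$$
$$X_j(t,x)=\int_{I_j}h(s,y_x(s))\,ds-\epsilon\,h(t,y_x(t)).$$
We have $\frac d{ds}U_1(q_sy_x(s))=h(s,y_x(s))$ and $x\cdot f(t,x)=-h(t,x)$. Consequently,
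$$\begin{aligned}H(R_{j\epsilon}x^+)-H(R_{(j-1)\epsilon}x)={}&X_j(t,x)+\tfrac12\epsilon^2|g_0|^2+\epsilon\big[h(t,y_x(t))-h(t,x)\big]\\&+\big[U_1(q_{j\epsilon}x^+)-U_1(q_{j\epsilon}y_x(j\epsilon))\big].\end{aligned}$$
All positions involved lie within $O(\epsilon|x|)$ of $q_tx$, and there $g=g_0+O(\delta\epsilon|x|)$. By (12),
$$q_t(y_x(t)-x)=O(\delta\epsilon^2|x|),\qquad v_t(y_x(t)-x)=-ug_0+O(\delta\epsilon^2|x|),$$
$$q_{j\epsilon}(x^+-y_x(j\epsilon))=(\epsilon u-\tfrac12\epsilon^2)\,g_0+O(\delta\epsilon^3|x|).$$
The two square brackets are therefore
$$-u|g_0|^2+O(\delta^2\epsilon^2|x|^2)\quad\text{and}\quad(\epsilon u-\tfrac12\epsilon^2)|g_0|^2+O(\delta^2\epsilon^3|x|^2).$$
The multiples of $|g_0|^2$ cancel. Summing over $j$ gives
$$\Delta_\Phi(z)=\sum_jX_j(t_j,z_{j-1})+O(\delta^2\epsilon^2|z|^2),\qquad Z(z)=\sum_jX_j(t_j,y_{j-1}).\tag{14}$$

**Summation.** For each $x$, the variable $X_j(t,x)$ has mean zero when $t$ is uniform in $I_j$. Moreover,
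$$|X_j(t,x)|\le\epsilon\int_{I_j}|Q(R_sy_x(s))|\,ds\le C\delta\epsilon^2|x|^2,$$
$$|X_j(t,x)-X_j(t,\tilde x)|\le C\delta\epsilon\,(|x|+|\tilde x|)\,|x-\tilde x|.$$
The first bound gives (6) and, by independence and Cauchy–Schwarz, (10). The second gives (9).

The variables $X_j(t_j,z_{j-1})-X_j(t_j,y_{j-1})$ are martingale differences. By (13), their $L^2$ norms are $O(\delta^2\epsilon^{5/2}|z|^2)$. Together with (14), this gives (8).

**The sign of the error.** The variable $Z$ is a sum of independent centred terms bounded by $b=C\delta\epsilon^2|z|^2$. Let $\varsigma=\|Z\|_t$. If $\varsigma\le b$, Chebyshev's inequality gives $\mathbb P(Z\le2b)\ge3/4$.

If $\varsigma>b$, then $\mathbb EZ^4\le3\varsigma^4+b^2\varsigma^2\le4\varsigma^4$, and Hölder's inequality gives $\mathbb E|Z|\ge\varsigma/2$. Since $Z$ is centred,
$$\varsigma/4\le\mathbb EZ_-\le\varsigma\,\mathbb P(Z<0)^{1/2}.$$

In both cases $\mathbb P(Z\le2b)\ge1/16$. Finally, $|\Delta_\Phi-Z|$ exceeds ten times the bound in (8) with probability at most $1/100$. This proves (11). ∎

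At stationarity, $Q$ is much smaller than its pointwise bound suggests.

**Lemma 3.** *Under $\mu\otimes\mathcal N(0,I)$ we have $\mathbb E|\theta|^2\le2d$, and $\|Q\|_{L^q}\le Cq\,\delta\sqrt d$ for all $q\ge2$.*

*Proof.* Since $\theta\cdot\nabla U\ge|\theta|^2/2$, integration by parts gives
$$\mathbb E|\theta|^{2k+2}\le2(d+2k)\,\mathbb E|\theta|^{2k}.$$
The even moments of $|\theta|$ are thus bounded by those under $\mathcal N(0,2I)$. In particular, $\mathbb E|\theta|^2\le2d$ and $\mathbb Ee^{|\theta|^2/(16d)}\le C$.

Write $Q=Q_1+Q_2$, where
$$Q_1=p^T\nabla g\,p-\operatorname{tr}\nabla g,\qquad Q_2=\operatorname{tr}\nabla g-g\cdot\nabla U,$$
and let $s=\pm1/(4\delta\sqrt d)$. Given $\theta$, the variable $Q_1$ is a centred Gaussian quadratic form with eigenvalues in $[-\delta,\delta]$. Hence $\mathbb Ee^{sQ_1}\le e^{2s^2\delta^2d}\le C$.

The map $\theta\mapsto\theta+sg(\theta)$ is a diffeomorphism. Change variables, and use $\nabla^2U\le2I$ together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
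$$1=\mathbb E\big[e^{U(\theta)-U(\theta+sg)}\det(I+s\nabla g)\big]\ge\mathbb E\exp\Big(sQ_2-\frac{|\theta|^2}{16d}-\frac1{16}\Big).$$
By Cauchy–Schwarz, $\mathbb Ee^{sQ_2/2}\le C$. These exponential moments, for both signs of $s$, imply the claim. ∎

## Appendix B The spectral gap

We now prove Theorem 3. We take $\delta_0$ small and $\Gamma$ large. No constant $C$ depends on $\Gamma$, which is fixed last. The choice of $m$ gives
$$\delta\epsilon^2\le3\gamma/\Gamma\quad\text{(random version)},\qquad\delta\epsilon\le2\gamma/\Gamma\quad\text{(midpoint version)}.\tag{15}$$

### B.1 Acceptance from every state

For $z=(\theta,p)$ we have
$$H(S^{\pm1}z)-H(z)=\mp\gamma(|\theta|^2-|p|^2)+O\big(\gamma(\gamma+\delta)|z|^2\big).$$
By Lemma 2, $\Phi(Sz)=(p,-\theta)+O((\gamma+\delta)|z|)$. The two rescalings in $\Psi$ therefore change the energy by
$$-2\gamma(|\theta|^2-|p|^2)+O\big(\gamma(\gamma+\delta)|z|^2\big).$$
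For small $\gamma$ and $\delta$, it follows that
$$\Delta(z)\le\Delta_\Phi(Sz)-\gamma|\theta|^2+3\gamma|p|^2.\tag{16}$$

Consider the inequality $\Delta_\Phi(Sz)\le\gamma|z|^2$. In the midpoint version it always holds, by (6) and (15). In the random version it holds with probability at least $1/20$ for each $z$, by (11) and (15). Whenever it holds, $\Delta\le4\gamma|p|^2$. Jensen's inequality now gives
$$a(\theta)\ge\tfrac1{20}e^{-4\gamma d}\ge\alpha:=\tfrac1{25},$$
which is the first assertion of the theorem.

Let $\Theta(\theta,p)$ be the proposed position. Lemma 2 gives, for all kick times,
$$|\Theta(\theta,p)-\Theta(\tilde\theta,p)|\le C\delta|\theta-\tilde\theta|,\qquad|\Theta(\theta,p)|\le2|p|+C\delta|\theta|.\tag{17}$$
The position of $\varphi_{\pi/2}(\theta,p)$ satisfies the same bounds.

From now on $\theta_k$ denotes the $k$th state of the chain. By (17),
$$\mathbb E\big[|\theta_{k+1}|^2\mid\theta_k\big]\le(1-\alpha+C\delta^2)|\theta_k|^2+8d.$$
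With $\beta^2=1-\alpha/2$, this gives
$$\mathbb E|\theta_k|^2\le\beta^{2k}|\theta_0|^2+400\,d.\tag{18}$$

### B.2 Rejections become rare

**Lemma 4.** *If $|\theta_0|^2\le4000\,d$, the probability $\rho_k$ that the proposal made at $\theta_k$ is rejected satisfies*
$$\rho_k\le C\Big(\frac1{\Gamma\ell}+d\beta^k+\frac{k+2}{\Gamma d^{1/4}}\Big).$$

*Proof.* We use $\rho_k\le\mathbb E\Delta_+$. In the midpoint version this is at most $4\gamma d=4/(\Gamma\ell)$, so we consider the random version.

Let $p_k$ be the momentum drawn at $\theta_k$. Define an auxiliary sequence, starting from an independent $Y_0\sim\mu$. If the chain accepts at step $k$, let $Y_{k+1}$ be the position of $\varphi_{\pi/2}(Y_k,p_k)$. Otherwise let $Y_{k+1}=Y_k$.

By (7), $\|\Psi(z)-\varphi_{\pi/2}(z)\|_t\le C(\gamma+\delta\epsilon^{3/2})|z|$. Put $e_k^2=\mathbb E|\theta_k-Y_k|^2$. Using $a\ge\alpha$, (17) for the exact flow, and (18), we obtain
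$$e_{k+1}^2\le(1-\alpha+C\delta^2)\,e_k^2+C(\gamma+\delta\epsilon^{3/2})^2d .$$
Since $e_0^2\le Cd$ by Lemma 3,
$$e_k\le C\sqrt d\,(\beta^k+\gamma+\delta\epsilon^{3/2}).$$

The kick times at step $k$ are independent of $(\theta_k,Y_k,p_k)$. Apply (16), then (8), and then (9) to the points $S(\theta_k,p_k)$ and $(Y_k,p_k)$. With Cauchy–Schwarz and (15), this gives
$$\begin{aligned}\rho_k&\le3\gamma d+C\delta\epsilon^2d+C\delta\sqrt{\epsilon d}\,(e_k+\gamma\sqrt d)+\mathbb E|Z(Y_k,p_k)|\\&\le C(\gamma d+d\beta^k)+\mathbb E|Z(Y_k,p_k)|.\end{aligned}$$

The law of $Y_k$ need not be $\mu$, because the acceptances depend on the momenta. However, each of the $2^k$ fixed patterns of acceptances and rejections produces a point with law $\mu$ that is independent of $p_k$. This is because the exact flow preserves $\mu\otimes\mathcal N(0,I)$. The point $Y_k$ is always one of these $2^k$ points.

Let $W(z)=\big(\int_0^{\pi/2}Q(\varphi_tz)^2dt\big)^{1/2}$. Lemma 3 and Minkowski's inequality give $\|W\|_{L^q}\le Cq\delta\sqrt d$ under $\mu\otimes\mathcal N(0,I)$. Taking $q=k+2$ and using (10),
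$$\mathbb E|Z(Y_k,p_k)|\le\epsilon^{3/2}\,2^{k/q}\,\|W\|_{L^q}\le C(k+2)\,\delta\epsilon^{3/2}\sqrt d .$$
Finally, $\delta\epsilon^{3/2}\le(\delta\epsilon^2)^{3/4}\le C\Gamma^{-1}d^{-3/4}$ by (15). ∎

### B.3 Coupling

The last step follows the weak Harris argument of Hairer, Mattingly and Scheutzow [15], which Hairer, Stuart and Vollmer [16] used to obtain spectral gaps for Metropolis chains. We give the details.

Run two chains $\theta_k,\tilde\theta_k$ with the same momenta, the same kick times and the same uniform variables for the acceptance test. Define
$$V=1+\frac{|\theta|^2+|\tilde\theta|^2}{d},\qquad D=\min\{1,\ \Lambda\sqrt d\,V\,|\theta-\tilde\theta|\},$$
where $\Lambda\ge1$ is a large absolute constant. A subscript $k$ denotes evaluation at time $k$. Put $M=4000$, $n=\lceil C_1\ell\rceil$ and $N=2n$, with $C_1$ a large absolute constant. By (18),
$$\mathbb EV_N\le(V_0+M)/4.\tag{19}$$

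**Nearby states.** Suppose that $D_0<1$. The map $\Psi$ fixes the origin and is $C$-Lipschitz, and $|\nabla H(z)|\le2|z|$. Hence
$$|\Delta(\theta,p)-\Delta(\tilde\theta,p)|\le C(|\theta|+|\tilde\theta|+|p|)\,|\theta-\tilde\theta|.$$
There are three possible outcomes of one transition.

- Exactly one chain accepts. By the last display, this has probability at most $CD_0/\Lambda$.
- Both chains reject. This has probability at most $1-\alpha$ and leaves $D$ unchanged.
- Both chains accept. By (17), this contributes at most $C\delta D_0$ to $\mathbb ED_1$.

For large $\Lambda$ and small $\delta_0$, we obtain $\mathbb ED_1\le(1-\alpha/2)D_0$. Since $D\le1$, the sequence $D_k$ is a supermartingale from every initial pair. Thus $\mathbb ED_N\le(1-\alpha/2)D_0$ whenever $D_0<1$.

**States of moderate size.** Suppose that $V_0\le M$. By Lemma 4, the probability that either chain rejects at one of the steps $n,\dots,2n-1$ is at most
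$$C\Big(\frac n{\Gamma\ell}+d\beta^n+\frac{n^2}{\Gamma d^{1/4}}\Big).$$
If neither does, (17) gives $|\theta_N-\tilde\theta_N|\le2^{-n}|\theta_n-\tilde\theta_n|$. By $\min\{1,x\}\le\sqrt x$, Cauchy–Schwarz and (18), this event contributes to $\mathbb ED_N$ at most
$$\big(\Lambda\sqrt d\;2^{-n}\,\mathbb EV_N\;\mathbb E|\theta_n-\tilde\theta_n|\big)^{1/2}\le C(d\,2^{-n})^{1/2}.$$
Choose $C_1$ so that the terms containing $d\beta^n$ and $d2^{-n}$ add up to at most $1/4$ for all $d$. Since $\ell^2d^{-1/4}$ is bounded, we may then choose $\Gamma$ so that the other two terms add up to at most $1/4$. Thus $\mathbb ED_N\le1/2$.

**Contraction.** Put $\widetilde D=\big(D\,(1+\alpha V/M)\big)^{1/2}$. By Cauchy–Schwarz,
$$(\mathbb E\widetilde D_N)^2\le\mathbb ED_N\,\big(1+\alpha\,\mathbb EV_N/M\big).$$
If $D_0<1$ or $V_0\le M$, we have shown that $\mathbb ED_N\le(1-\alpha/2)D_0$. By (19), the right side is then at most $(1-\alpha/2)(1+\alpha/4)\widetilde D_0^2$.

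In the remaining case, $D_0=1$ and $V_0>M$, so $\mathbb EV_N\le V_0/2$. The right side is then at most $\frac{1+\alpha/2}{1+\alpha}\widetilde D_0^2$. In all cases,
$$\mathbb E\widetilde D_N\le(1-\alpha/4)^{1/2}\,\widetilde D_0.\tag{20}$$

**The spectrum.** Let $f$ be bounded, Lipschitz and nonconstant. Then $|f(\theta)-f(\tilde\theta)|\le C_f\widetilde D$, and $\widetilde D\in L^2(\mu\otimes\mu)$. Iterating (20) gives, for every $k$,
$${\rm Var}_\mu(f)\int x^{2kN}\,d\nu_f(x)={\rm Var}_\mu(P^{kN}f)\le C_f'\,(1-\alpha/4)^k .$$
Hence $\nu_f$ is supported in $|x|\le(1-\alpha/4)^{1/(2N)}$. Such functions are dense in $L^2(\mu)$, and therefore
$${\rm Gap}(U)\ge1-(1-\alpha/4)^{1/(2N)}\ge\frac{\alpha}{8N}\ge\frac c\ell .$$
This completes the proof of Theorem 3. ∎

## References

[1] B. Shahbaba, S. Lan, W. O. Johnson and R. M. Neal. Split Hamiltonian Monte Carlo. *Stat. Comput.* 24 (2014).

[2] F. Casas, J. M. Sanz-Serna and L. Shaw. Split Hamiltonian Monte Carlo revisited. arXiv:2207.07516.

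[3] F. Casas, J. M. Sanz-Serna and L. Shaw. A new optimality property of Strang's splitting. arXiv:2210.07048.

[4] Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

[5] Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

[6] Y. Chen and K. Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

[7] M. S. Zhang, J. M. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.

[8] N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

[9] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24 (1996).

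[10] G. O. Roberts. A note on acceptance rate criteria for CLTs for Metropolis–Hastings algorithms. *J. Appl. Probab.* 36 (1999).

[11] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. arXiv:1601.08057.

[12] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in *J. Complexity* 31 (2015).

[13] S. Blanes, M. P. Calvo, F. Casas and J. M. Sanz-Serna. Symmetrically processed splitting integrators for enhanced Hamiltonian Monte Carlo sampling. arXiv:2011.04401.

[14] N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.

[15] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011).

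[16] M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24 (2014).
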